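# Entrywise Perturbation Theory for Linear Programming and the Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns LP's in which each coefficient is known only to within its own tolerance. The errors are unrelated to one another, and any of the tolerances may be zero. We ask what can be concluded about such an LP in polynomial time.

We show, for example, that one can compute bounds on the optimal value which hold for every LP consistent with the data. These bounds are at least as tight as the exact bounds for tolerances $4N+4$ times as large, where $N$ is the larger dimension of the constraint matrix. This is true of every LP, however degenerate. We also show that, unless P = NP, the factor cannot be lowered to $N^{1-\gamma}$ for any $\gamma>0$. In the worst case, then, insisting on polynomial time costs about $\log_2N$ additional bits of each coefficient.

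Renegar [14] bounded the size and sensitivity of solutions in terms of the distance to infeasibility. His aim was a complexity theory in which algorithms are fast and also need hardly more data accuracy than is logically necessary [15]. His distance is measured in a norm, so it allows every coefficient to move, including those known exactly. His bounds are silent when the distance is zero, as it often is in practice [11]. We carry out this program for arbitrary tolerances.

The underlying theorem covers all polyhedral cones. It also covers all convex cones in finite dimensions if every right-hand side has a positive tolerance. Its proof rests on Ball's solution of the plank problem for symmetric bodies.

Some notation is needed for the statements.

Let $C_X\subseteq\mathbf R^n$ and $C_Y\subseteq\mathbf R^m$ be convex cones containing the origin, with dual cones $C_X^*$ and $C_Y^*$. The instance $d=(A,b,c)$ and its dual $d^*$ are

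$$
\begin{array}{ll}\sup & c^Tx\\ \text{s.t.} & b-Ax\in C_Y\\ & x\in C_X\end{array}
\qquad\qquad
\begin{array}{ll}\inf & b^Ty\\ \text{s.t.} & A^Ty-c\in C_X^*\\ & y\in C_Y^*.\end{array}
$$

Their values are $val(d)$ and $val(d^*)$, with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. We call the LP *ordinary* if each cone is a product of copies of $\mathbf R$, $\mathbf R_+$ and $\{0\}$. Put $N:=\max\{m,n\}$. Inequalities and absolute values of vectors and matrices are always entrywise.

Fix non-negative *tolerances* $e=(E,f,g)$ of the same shape as $(A,b,c)$, and define

$$Box(\delta):=\{d';\ |d'-d|\le\delta e\},$$

$$\rho:=\inf\{\delta\ge0;\ Box(\delta)\text{ contains a primal infeasible instance}\}.$$

For example, $e=|d|$ describes relative errors, such as those of floating point data.

Let $K:=[-1,1]^m$. A *$\delta$-rule* consists of a vector $u\in\mathbf R^m$ and affine maps $x,w:K\to\mathbf R^n$ such that, with $U:=\mathrm{diag}(u)$, every $s\in K$ satisfies

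$$
x(s)\in C_X,\qquad b+Us-Ax(s)\in C_Y,\qquad |x(s)|\le w(s),\qquad \delta\,(Ew(s)+f)\le u. \tag{1.1}
$$

Thus a rule responds linearly to any change of size at most $u$ in the right-hand side, and errors of size $\delta e$ never produce a larger change than that.

Finally, positive vectors $\bar u\in\mathbf R^m$ and $\bar w\in\mathbf R^n$ define the norms $\max_i|r_i|/\bar u_i$ and $\max_j|x_j|/\bar w_j$. Let $dist_{\bar u,\bar w}(d,Pri\emptyset)$ be Renegar's distance in these norms. It is the infimum of $\max\{\|\Delta A\|,\|\Delta b\|\}$ over *all* perturbations making $d$ infeasible, where $\|\Delta A\|$ is the operator norm. Call the pair $(\bar u,\bar w)$ *admissible* if $E\bar w\le\bar u$ and $f\le\bar u$. This means that the perturbations of $A$ and $b$ allowed in $Box(\delta)$ have norm at most $\delta$.

**Theorem 1.1** *Assume that $C_X$ and $C_Y$ are polyhedral, or that all entries of $f$ are positive. Let $\delta>0$.*

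*(1) If there is a $\delta$-rule then $\delta\le\rho$. Conversely, if $\delta<\rho$ then there is a $\frac{\delta}{4m}$-rule.*

*(2) If $\delta<\rho$ then $d$ has a feasible point $x^0$ with the following property. For $0\le\theta\le1$, each instance in $Box(\frac{\theta\delta}{4m})$ has a feasible point $x$ satisfying*

$$\theta x^0\pm(x-x^0)\in C_X .$$

*(3) If all entries of $f$ are positive then*

$$\frac{\rho}{6m}\ \le\ \sup_{(\bar u,\bar w)\ \mathrm{admissible}}dist_{\bar u,\bar w}(d,Pri\emptyset)\ \le\ \rho .$$

When $C_X=\mathbf R^n_+$, assertion (2) says that no coordinate of $x^0$ need change by more than the fraction $\theta$ of itself. Assertion (3) says that, within a factor $6m$, the entrywise distance is Renegar's distance after a suitable scaling of rows and columns. Section 7 shows that the order $m$ in (1) and (3) cannot be improved.

We apply the theorem to four questions about an unknown ordinary instance $d'$. In them, $\epsilon>0$ is given.

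- **(Q1)** Decide whether $d'$ is feasible.
- **(Q2)** Find a real number $z$ with $|val(d')-z|\le\epsilon$.
- **(Q3)** Find $z$ as in (Q2), and a point $\bar x$, such that $d'$ has a feasible point $x$ with $\|x-\bar x\|_\infty\le\epsilon$ and objective value at least $z-\epsilon$.
- **(Q4)** Find an optimal active set.

To explain (Q4), let $I$ index the inequalities of the primal, including sign constraints. Each has a complementary inequality in the dual. A set $J\subseteq I$ is an *optimal active set* if two conditions hold. The primal has a feasible point at which the inequalities in $J$ are tight, and the dual has a feasible point at which the inequalities complementary to those in $I\setminus J$ are tight. Such points are optimal.

An *algorithm* for one of these questions receives an ordinary rational instance $d$, together with rational $e,\delta,\epsilon$. It either declines, or gives one answer that is correct for every $d'\in Box(\delta)$. It has *loss* $\kappa$ if it never declines when some one answer is correct throughout $Box(\kappa\delta)$. Loss 1 is the best conceivable, regardless of computing time.

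Define also

$$lo(\delta):=\inf_{d'\in Box(\delta)}val(d'),\qquad hi(\delta):=\sup_{d'\in Box(\delta)}val(d'^*).$$

For ordinary LP's these are the extremes of the optimal value over the box, unless the box contains an instance which is both primal and dual infeasible.

**Theorem 1.2** *Consider ordinary LP's with rational data and arbitrary rational tolerances. Let $\kappa:=4N+4$.*

*(1) Given rational $\delta>0$, one can compute in polynomial time values $L,R\in[-\infty,\infty]$ satisfying*

$$lo(\kappa\delta)\le L\le lo(\delta)\le hi(\delta)\le R\le hi(\kappa\delta).$$

*(2) Each of (Q1)–(Q4) has a polynomial-time algorithm with loss $\kappa$.*

To read this in terms of digits, suppose one answer is correct for all instances within $\delta_0e$ of the true instance. If $d$ is within $\delta e$ of the true instance, then all of $Box(\kappa\delta)$ is within $(\kappa+1)\delta e$ of it. So the algorithm answers once $\delta\le\delta_0/(4N+5)$. The excess is $\log_2(4N+5)$ bits, whatever the sparsity pattern and however ill-conditioned the LP.

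The next theorem shows that the leading term of this excess is necessary. It also shows that a natural fifth question cannot be added to the list.

**Theorem 1.3** *Assume P $\ne$ NP and fix $0<\gamma<1$.*

*(1) No polynomial-time algorithm, given a rational $N\times N$ matrix $A$ and rational $\delta>0$, distinguishes the following cases:*

- *some $A'$ with $|A'-A|\le\delta|A|$ is singular;*
- *every $A'$ with $|A'-A|\le N^{1-\gamma}\delta|A|$ is nonsingular.*

*(2) None of (Q1)–(Q4) has a polynomial-time algorithm with loss $N^{1-\gamma}$, even for $e=|d|$.*

*(3) The question "find a point within $\ell_\infty$-distance $\epsilon$ of an optimal solution" has no polynomial-time algorithm with finite loss, even if the loss may depend on the input and only $c$ is uncertain.*

The closest earlier results concern square systems of equations. Answering a conjecture of Demmel and Higham (cf. [6]), Rump [19] proved that the entrywise distance to singularity is within a factor $(3+2\sqrt2)n$ of the best scaled normwise distance. Theorem 1.1(3) extends this, with a slightly larger constant, to rectangular systems and arbitrary cones. We recall that Ball's theorem has already been applied to square matrices, in a 2026 preprint of T. Zhang on a conjecture of Rump, and we claim no priority for that connection.

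The distance to singularity was known to be hard to compute [13], and hard to approximate within some constant factor [5]. Theorem 1.3(1) shows that the exponent in Rump's estimate is optimal among all polynomial-time estimates. If one error may affect several entries, no finite factor is attainable unless P = NP [8].

For LP's, Rohn [16], [18] characterized feasibility throughout a box by $2^m$ conditions, and he proved that interval linear programming is NP-hard [17]. Peña [12] and Lewis [10] gave exact, non-convex formulas for structured distances to ill-posedness. Algorithms for approximate data were developed by Renegar [15] and Vera [20] for normwise errors, and by Filipowski [7] for inequality-form LP's with known zeros. We know of no earlier polynomial-time method with bounded loss for arbitrary tolerances and arbitrary forms of LP.

That a rule certifies feasibility is an old idea. It underlies verification methods going back to Krawczyk [9], and rules are relatives of the affine policies of robust optimization [2]. Approximation guarantees for such policies are known for uncertain right-hand sides [3]. Our contribution in Theorem 1.1(1) is the converse direction, with the matrix itself uncertain.

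## 2 Orthants

In this section and the next we allow the constraint $x\in C_X$ to be replaced by $x\in P$, where $P$ is any convex set. Rules and $\rho$ are defined as before. Put

$$Z:=\{(x,r);\ x\in P,\ b+r-Ax\in C_Y\}.$$

This set is convex, and it is polyhedral if $P$ and $C_Y$ are. A point $x$ is feasible for $(A+\Delta A,b+\Delta b)$ precisely when

$$(x,\ \Delta b-\Delta A\,x)\in Z. \tag{2.1}$$

The two results of this section are variants of known ones. We prove them in the form we need.

**Lemma 2.1** *Assume $u\ge0$, and assume $x:K\to\mathbf R^n$ is continuous and satisfies $(x(s),Us)\in Z$ for all $s\in K$. If $|\Delta b-\Delta A\,x(s)|\le u$ for all $s\in K$, then some $x(s)$ is feasible for $(A+\Delta A,b+\Delta b)$. In particular, if there is a $\delta$-rule then every instance in $Box(\delta)$ is feasible.*

*Proof.* Send $s$ to the vector whose $i$th coordinate is $(\Delta b-\Delta A\,x(s))_i/u_i$, or is zero if $u_i=0$. This maps $K$ continuously into itself, so it has a fixed point $s$ by Brouwer's theorem. There $Us=\Delta b-\Delta A\,x(s)$, and (2.1) holds.

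For a $\delta$-rule and an instance in $Box(\delta)$ we have $|\Delta b-\Delta A\,x(s)|\le\delta(f+Ew(s))\le u$. $\square$

**Proposition 2.2** (cf. Rohn [16], [18]) *Let $\delta>0$, and assume one of the following:*

*(a) $Z$ is polyhedral and every instance in $Box(\delta)$ is feasible;*

*(b) all entries of $f$ are positive and $\delta<\rho$.*

*Then for each $\sigma\in\{-1,1\}^m$ there exists $(x^\sigma,r^\sigma)\in Z$ satisfying*

$$\sigma_ir_i^\sigma\ \ge\ \delta\,(E|x^\sigma|+f)_i\qquad(i=1,\dots,m). \tag{2.2}$$

*Proof.* Fix $\sigma$. Condition (2.2) says that the finitely many affine functions

$$\ell_{i\tau}(x,r):=\sigma_ir_i-\delta\Big(\sum_jE_{ij}\tau_jx_j+f_i\Big),\qquad 1\le i\le m,\quad \tau\in\{-1,1\}^n,$$

are all non-negative. Suppose no point of $Z$ has this property. Then the image of $Z$ under $(\ell_{i\tau})$ is a non-empty convex set missing the non-negative orthant. Hence there are multipliers $\lambda_{i\tau}\ge0$, not all zero, such that

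$$\ell:=\sum\lambda_{i\tau}\ell_{i\tau}\le0\quad\text{on }Z.$$

In case (a) we are separating disjoint polyhedra, so we may assume $\ell<0$ on $Z$.

Let $\lambda_i:=\sum_\tau\lambda_{i\tau}$, and choose $t_{ij}\in[-1,1]$ with $\lambda_it_{ij}=\sum_\tau\lambda_{i\tau}\tau_j$. Let $\delta':=\delta$ in case (a), and take $\delta<\delta'<\rho$ in case (b). Define

$$\Delta A_{ij}:=-\delta\sigma_iE_{ij}t_{ij},\qquad \Delta b_i:=\delta'\sigma_if_i.$$

The perturbed instance lies in $Box(\delta')$, so it has a feasible point $x$. At the point (2.1) of $Z$, the function $\ell$ has value $(\delta'-\delta)\sum_i\lambda_if_i$. This is zero in case (a) and positive in case (b), a contradiction in either case. $\square$

## 3 Affine Rules

We now replace the $2^m$ points of Proposition 2.2 by a single affine family. We use the following theorem.

**Theorem 3.1** (Ball [1]) *Let $\phi_1,\dots,\phi_k$ be functionals of norm one on a finite dimensional real normed space. Let $\beta_1,\dots,\beta_k$ be real numbers, and let $\omega_1,\dots,\omega_k$ be positive numbers with sum at most one. Then some $\lambda$ in the closed unit ball satisfies $|\phi_i(\lambda)-\beta_i|\ge\omega_i$ for all $i$.*

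Let $D$ be an $m\times m$ matrix. As a functional on $\ell_1^m$, its $i$th row has norm at least $|D_{ii}|$. Apply the theorem to the non-zero rows, normalized, with $\omega_i=1/m$. We find that for every $y\in\mathbf R^m$ there exists $\lambda$ satisfying

$$\|\lambda\|_1\le1,\qquad |(y+D\lambda)_i|\ge\frac{|D_{ii}|}{m}\quad(i=1,\dots,m). \tag{3.1}$$

The next lemma is the central step. Given one vector in each orthant, it finds a box in their convex hull. In every coordinate, the box is as wide as a fixed fraction of the average size of the vectors used to represent it.

**Lemma 3.2** *For each $\sigma\in\{-1,1\}^m$, let $r^\sigma\in\mathbf R^m$ satisfy $\sigma_ir^\sigma_i\ge0$ for all $i$. Then there exist affine functions $\pi_\sigma$ such that, for all $s\in K$,*

$$0\le\pi_\sigma(s)\le2\pi_\sigma(0),\qquad\sum_\sigma\pi_\sigma(s)=1,\qquad\sum_\sigma\pi_\sigma(s)\,r^\sigma=\frac1{2m}\,\mathrm{diag}(v)\,s,$$

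*where $v:=\sum_\sigma\pi_\sigma(0)|r^\sigma|$.*

*Proof.* Let $W\subseteq\mathbf R^m\times\mathbf R^{m\times m}$ be the convex hull of the points

$$\Big(r^\sigma,\ \ r^\sigma\lambda^T-\tfrac1m\,\mathrm{diag}(|r^\sigma|)\Big),\qquad\sigma\in\{-1,1\}^m,\quad\|\lambda\|_1\le1 .$$

We claim that the compact set $W$ contains the origin. Otherwise there exists $(y,D)$ such that, for all these $\sigma$ and $\lambda$,

$$(y+D\lambda)^Tr^\sigma-\frac1m\sum_iD_{ii}|r_i^\sigma|>0. \tag{3.2}$$

Choose $\lambda$ as in (3.1). Then choose $\sigma$ with $\sigma_i(y+D\lambda)_i\le0$ for all $i$. We obtain

$$(y+D\lambda)^Tr^\sigma=-\sum_i|(y+D\lambda)_i|\,|r^\sigma_i|\le-\frac1m\sum_i|D_{ii}|\,|r_i^\sigma|,$$

which contradicts (3.2). This proves the claim.

Write the origin as a convex combination, and collect the terms belonging to each $\sigma$. This gives numbers $\mu_\sigma\ge0$ with sum one, and vectors $\psi^\sigma$ with $\|\psi^\sigma\|_1\le\mu_\sigma$, satisfying

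$$\sum_\sigma\mu_\sigma r^\sigma=0,\qquad\sum_\sigma r^\sigma(\psi^\sigma)^T=\frac1m\,\mathrm{diag}\Big(\sum_\sigma\mu_\sigma|r^\sigma|\Big). \tag{3.3}$$

Let $\psi:=\sum_\sigma\psi^\sigma$, so that $\|\psi\|_1\le1$. Define

$$\pi_\sigma(s):=\mu_\sigma+\tfrac12(\psi^\sigma-\mu_\sigma\psi)^Ts .$$

The second term has absolute value at most $\mu_\sigma$ on $K$, and its sum over $\sigma$ is zero. This gives the first two assertions. The third follows from (3.3). $\square$

**Proposition 3.3** *Assume (a) or (b) of Proposition 2.2. Let $(x^\sigma,r^\sigma)$ be as in that proposition, and let $\pi_\sigma$ and $v$ be as in Lemma 3.2. Then*

$$x(s):=\sum_\sigma\pi_\sigma(s)x^\sigma,\qquad w(s):=\sum_\sigma\pi_\sigma(s)|x^\sigma|,\qquad u:=\frac v{2m}$$

*is a $\frac\delta{4m}$-rule. Moreover,*

$$|x(s)|\le2w(0)\quad(s\in K),\qquad\delta\,(Ew(0)+f)\le v. \tag{3.4}$$

*Proof.* By Lemma 3.2, $(x(s),Us)$ is a convex combination of the points $(x^\sigma,r^\sigma)$, so it belongs to $Z$. This gives the first two conditions in (1.1). Also $|x(s)|\le w(s)\le2w(0)$. Finally, (2.2) gives

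$$\delta\,(Ew(s)+f)=\sum_\sigma\pi_\sigma(s)\,\delta\,(E|x^\sigma|+f)\le\sum_\sigma\pi_\sigma(s)|r^\sigma| .$$

The right side equals $v$ at $s=0$, and it is at most $2v=4mu$ throughout $K$. $\square$

## 4 Proof of Theorem 1.1

Lemma 2.1 and Proposition 3.3 establish (1). For the remaining assertions, fix $0<\delta<\rho$ and take the rule of Proposition 3.3.

For (2), let $x^0:=x(0)$, which is feasible for $d$. The maps $s\mapsto x(\theta s)$ and $s\mapsto w(\theta s)$, together with the vector $\theta u$, form a $\frac{\theta\delta}{4m}$-rule. By Lemma 2.1, each instance in $Box(\frac{\theta\delta}{4m})$ has a feasible point $x=x(\theta s)$ with $s\in K$. Since

$$|\pi_\sigma(\theta s)-\pi_\sigma(0)|\le\theta\,\pi_\sigma(0),$$

both vectors $\theta x^0\pm(x-x^0)$ are non-negative combinations of the points $x^\sigma\in C_X$. This proves (2).

The upper bound in (3) is immediate from the meaning of admissibility. The lower bound is trivial if $\rho=0$, so we continue with $\delta$ as above.

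Let $\bar u:=v/\delta$. By (3.4), $Ew(0)+f\le\bar u$. Since $f$ is positive, a slight increase in all coordinates of $w(0)$ gives a positive vector $\bar w$ for which $(\bar u,\bar w)$ is admissible. In the resulting norms, (3.4) gives $\|x(s)\|\le2$.

Now let $\Delta A$ and $\Delta b$ be any perturbations of norm at most $\delta/(6m)$. Then $\|\Delta b-\Delta A\,x(s)\|\le\delta/(2m)$, that is,

$$|\Delta b-\Delta A\,x(s)|\le\frac{\delta\bar u}{2m}=u .$$

By Lemma 2.1 the perturbed instance is feasible. Hence $dist_{\bar u,\bar w}(d,Pri\emptyset)\ge\delta/(6m)$. Letting $\delta\uparrow\rho$ proves (3). $\square$

## 5 Proof of Theorem 1.2

The construction in Section 3 involves exponentially many points, but the algorithm need not carry it out. It can search for the rule directly.

An affine function $a_0+\sum_ka_ks_k$ vanishes on $K$ exactly when all of its coefficients vanish. It is non-negative on $K$ exactly when there are numbers $z_k$ satisfying

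$$z_k\pm a_k\ge0\quad(k=1,\dots,m),\qquad a_0-\sum_kz_k\ge0 . \tag{5.1}$$

For an ordinary LP, (1.1) consists of $O(m+n)$ conditions of these two kinds. For fixed $\delta$, the existence of a $\delta$-rule is therefore a linear feasibility problem with $O(m(m+n))$ variables and constraints. We call this problem the *test*.

The test remains linear if $b$ depends affinely on further unknowns, the tolerances being fixed. It also remains linear if $C_X$ is replaced by

$$P=\{x\in C_X;\ \|x-\bar x\|_\infty\le\epsilon\} \tag{5.2}$$

with $\bar x$ unknown.

**Remark.** For general cones, read (5.1) with vectors $a_k,z_k$, and with membership in the cone in place of "$\ge0$". This condition is sufficient for the affine function to map $K$ into the cone. The rule of Proposition 3.3 satisfies it. Indeed, both $x(s)$ and $b+Us-Ax(s)$ have the form $\sum\pi_\sigma(s)p^\sigma$ with $p^\sigma$ in the relevant cone, and one can take $z_k:=\sum_\sigma|\partial\pi_\sigma/\partial s_k|\,p^\sigma$. Hence Theorem 1.1(1) also holds with "there is a rule" replaced by the feasibility of one explicit system, involving linear inequalities and $2m+1$ copies of each cone. For a semidefinite program this system is again semidefinite.

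We apply the test to several ordinary systems formed from $d$. Each has at most $N+1$ rows, and in each a coefficient of $d$ occurs at most once. As $d'$ ranges over $Box(\delta)$, the system formed from $d'$ thus ranges over a box of the same kind. A rule for a larger tolerance is also a rule for a smaller one. So Lemma 2.1 and case (a) of Proposition 3.3 give

$$\text{feasible throughout }Box(\kappa\delta)\ \Longrightarrow\ \text{the test succeeds}\ \Longrightarrow\ \text{feasible throughout }Box(\delta). \tag{5.3}$$

*Assertion (1).* For real $z$, we have $val(d')\ge z$ exactly when the constraints of $d'$ are consistent with the additional row $c'^Tx\ge z$. Let $L$ be the supremum of those $z$ for which this enlarged system passes the test. Computing $L$ is a linear program, and (5.3) gives $lo(\kappa\delta)\le L\le lo(\delta)$.

In the same way, the dual constraints with the additional row $b'^Ty\le z$ give $R$ with $hi(\delta)\le R\le hi(\kappa\delta)$. The middle inequality is weak duality.

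*Question (Q1).* Answer "yes" if the primal constraints pass the test. Answer "no" if the system

$$y\in C_Y^*,\qquad A^Ty\in C_X^*,\qquad b^Ty\le-1$$

passes it. Otherwise decline. By Farkas' lemma and (5.3), this algorithm is correct and has loss $\kappa$.

*Question (Q2).* If $L$ and $R$ are finite and $R-L\le2\epsilon$, answer $(L+R)/2$. Otherwise decline. Any answer given is correct by assertion (1).

If some $z$ is correct throughout $Box(\kappa\delta)$, then primal and dual values agree there. Hence $z-\epsilon\le L\le R\le z+\epsilon$, and the algorithm answers.

*Question (Q3).* Consider the primal constraints, with (5.2) and the row $c^Tx\ge z-\epsilon$. Consider also the dual constraints, with the row $b^Ty\le z+\epsilon$. By duality, $(z,\bar x)$ is correct for an instance exactly when both systems formed from that instance are feasible.

The two tests together form one linear feasibility problem in $z$, $\bar x$ and the coefficients of the two rules. Answer with $(z,\bar x)$ from any solution, and decline if there is none. The claim follows from (5.3).

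*Question (Q4).* Decline if $d$ has no optimal solution. Otherwise compute the set $J_0$ of inequalities that are tight at all optimal solutions of $d$. Test the primal with the inequalities in $J_0$ made into equations. Test the dual with the inequalities complementary to $I\setminus J_0$ made into equations. Answer $J_0$ if both tests succeed, and decline otherwise. By (5.3), any answer given is correct.

Suppose some $J$, possibly different from $J_0$, is correct throughout $Box(\kappa\delta)$. By (5.3), the two systems belonging to $J$ have $\delta$-rules. Their central points $x(0)$ and $y(0)$ are feasible for $d$ and $d^*$ and are complementary, so they are optimal.

Consequently the inequalities in $J_0$ are tight at $x(0)$. By complementary slackness, those complementary to $I\setminus J_0$ are tight at $y(0)$. In (1.1), the slack of each of these inequalities is an affine function which is non-negative on a cube and zero at its center. It therefore vanishes identically. So the same rules serve for $J_0$, and the algorithm answers. $\square$

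## 6 Proof of Theorem 1.3

A square matrix is a *P-matrix* if all of its principal minors are positive. Coxson [4] proved that recognizing P-matrices among integer matrices is co-NP-complete.

We amplify this hardness by a device suggested by Rump's example in Section 7. A product of many factors can be changed greatly by very small errors in the factors, yet it keeps its sign under errors that are far larger.

Let $M$ be a $k\times k$ integer matrix. Define

$$H:=1+\max_{i,j}|M_{ij}|,\qquad B:=2^kk\,k!\,H^k,\qquad\eta:=\frac1{4B},\qquad\Theta:=32B^2,\qquad M_0:=M-\eta\,\mathrm{Id}.$$

All of these have polynomial bit length.

**Lemma 6.1** *If $M$ is a P-matrix, then $M'+D$ is nonsingular whenever $D$ is a non-negative diagonal matrix and the entries of $M'$ are within $\eta$ of those of $M_0$. If $M$ is not a P-matrix, then $M_0+D$ is singular for some diagonal matrix $D$ with diagonal entries in $[1/\Theta,\Theta]$.*

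*Proof.* Changing the entries of $M$ by at most $2\eta$ changes each minor by at most $2\eta B=\frac12$. So if $M$ is a P-matrix, $M'$ is one too. Expanding $\det(M'+D)$ in principal minors of $M'$ then shows that it is positive.

Otherwise, let $S$ be a minimal index set with $\det M_{SS}\le0$. The proper principal minors of $M_{SS}$, including the empty one, are at least one. Note that if a matrix of order at most $k$ has entries bounded by $H$, then the absolute values of its principal minors sum to at most $B$. Hence, for $t:=\eta/2$,

$$\det(M_{SS}-t\,\mathrm{Id})\le-t+Bt^2\le-\frac1{16B}.$$

Let $D_1$ be diagonal, with entries $\eta/2$ on $S$ and $\Theta$ elsewhere, and let $j:=k-|S|$. Expanding in powers of $\Theta$ gives

$$\det(M_0+D_1)\le-\frac{\Theta^j}{16B}+B\Theta^{j-1}<0,\qquad\det(M_0+\Theta\,\mathrm{Id})\ge\Theta^k-B\Theta^{k-1}>0 .$$

The required $D$ lies on the segment from $D_1$ to $\Theta\,\mathrm{Id}$. $\square$

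*Proof of (1).* Let

$$\Lambda:=4BH,\qquad q:=\lceil\log_2\Theta\rceil,\qquad G:=(30kq)^{\lceil1/\gamma\rceil},\qquad\alpha:=\frac1{10\Lambda},\qquad\delta:=\frac q{G\Lambda}.$$

Let $A$ be the matrix of the following homogeneous system, in which $1\le i\le k$ and $0\le j<G$:

$$
\begin{aligned}
x'_{ij}-x_{ij}&=0,\\
x_{i,j+1}-(\Lambda+1)x_{ij}+\Lambda x'_{ij}&=0,\\
x_{iG}+\sum_l(M_0)_{il}\,x_{l0}&=0 .
\end{aligned}\tag{6.1}
$$

It is square, of order $N=k(2G+1)\le3kG$, and it can be formed in polynomial time. Since $G^\gamma\ge30kq$, we have

$$\frac\alpha\delta=\frac G{10q}\ge3kG^{1-\gamma}\ge N^{1-\gamma}.$$

Assume $M$ is a P-matrix, and give the coefficients of (6.1) relative errors of size at most $\alpha$. The first two equations then imply

$$(1+\nu_1)\,x_{i,j+1}=\Big[(\Lambda+1)(1+\nu_2)-\Lambda\frac{(1+\nu_3)(1+\nu_4)}{1+\nu_5}\Big]x_{ij},$$

where each $|\nu_l|\le\alpha$. The bracket is at least

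$$(\Lambda+1)(1-\alpha)-\Lambda(1+4\alpha)\ge1-6\Lambda\alpha>0.$$

Hence $x_{iG}$ is a positive multiple of $x_{i0}$. The last equations thus say that $M'+D$ annihilates $(x_{10},\dots,x_{k0})$, where $D$ is positive diagonal and the entries of $M'$ are within $\alpha H\le\eta$ of those of $M_0$. By Lemma 6.1 this vector is zero, and then so are all the unknowns. Therefore every $A'$ with $|A'-A|\le\alpha|A|$ is nonsingular.

Assume instead that $M$ is not a P-matrix, and take $D$ from Lemma 6.1. In (6.1), replace $\Lambda+1$ by $\Lambda+D_{ii}^{1/G}$. Since

$$|D_{ii}^{1/G}-1|\le2^{q/G}-1\le q/G,$$

the relative change is at most $\delta$. The first two equations now give $x_{iG}=D_{ii}x_{i0}$. A non-zero vector in the kernel of $M_0+D$ therefore extends to a non-zero solution, and the perturbed matrix is singular.

An algorithm as in (1) would thus recognize P-matrices. $\square$

*Proof of (2).* Use the same $A$ and $\delta$, with $C_X=\mathbf R^N$, $C_Y=\{0\}$, $b=(1,\dots,1)^T$, $c=0$ and $e=|d|$.

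If $M$ is not a P-matrix, then $Box(\delta)$ contains an instance with a singular matrix. An arbitrarily small change in $b$ makes that instance infeasible. So "yes" is not a correct answer to (Q1) on the box, and (Q2)–(Q4) have no correct answer.

If $M$ is a P-matrix, then every instance in $Box(\alpha)$ is feasible and has value zero. The answers "yes", $z=0$ and $J=\emptyset$ are correct throughout that box for (Q1), (Q2) and (Q4).

For (Q3), note that the determinant is affine in each entry and has no zero on the box. Its absolute value is therefore least at a vertex, where it is a non-zero rational with a known denominator of polynomial length. Cramer's rule now gives, in polynomial time, a bound on all feasible points of all instances in $Box(\alpha)$. With this bound as $\epsilon$, the answer $z=0$, $\bar x=0$ is correct.

So an algorithm with loss $N^{1-\gamma}$ for any of the four questions would recognize P-matrices. $\square$

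*Proof of (3).* Take a 3-SAT formula in $k$ variables. For $\xi\in[0,1]^k$, give the literals the values $\xi_j$ and $1-\xi_j$, and let $\ell_C(\xi)$ be the sum of the values in clause $C$. Consider the LP in the variables $\xi,a,t,z$,

$$
\begin{array}{ll}
\max & p^T\xi-\big(14\sum_ja_j-13t+z\big)\\
\text{s.t.} & 0\le\xi_j\le1,\quad a_j\ge\pm(2\xi_j-1),\quad t\le a_j\quad\text{for all }j,\\
& t\le\ell_C(\xi)\ \text{ for all }C,\qquad z\ge0,\qquad z\ge12t-9 .
\end{array}
$$

Each $p_j$ has nominal value zero and tolerance one. All other coefficients are exact. Let $\delta:=100$ and $\epsilon:=1$.

For fixed $\xi$, optimize successively over $z$, $t$ and $a$. The unique best choice is

$$a_j=|2\xi_j-1|,\qquad t=\min\{\min_ja_j,\ \min_C\ell_C(\xi)\},\qquad z=\max\{0,12t-9\}.$$

Let $F(\xi)$ be the resulting value of the expression in parentheses.

Suppose $t>3/4$. Then each $\xi_j$ is within $1/8$ of $0$ or $1$, and each $\ell_C(\xi)$ exceeds $3/4$, so rounding $\xi$ satisfies the formula. Hence, if the formula is unsatisfiable, every optimal solution for every $p$ has $z=0$, and its other coordinates lie in $[0,1]$. The origin is then a correct answer on boxes of every size.

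Suppose the formula is satisfiable. We have $F(\xi)\ge\sum_ja_j$, and $F$ vanishes at $(\frac12,\dots,\frac12)$. So for $p=0$ the unique optimal solution has $z=0$.

On the other hand, $F$ is Lipschitz for the $\ell_1$-norm with constant at most $14\cdot2+13\cdot3<100$. Choosing $p_j=\pm100$ according to a satisfying assignment therefore makes that assignment the unique optimal $\xi$. Then $t=1$ and $z=3$. No point is within distance one of both optimal solutions, so no answer is correct on $Box(\delta)$.

An algorithm with finite loss thus answers exactly when the formula is unsatisfiable. $\square$

## 7 Examples

We close with a family showing, without any complexity assumption, that the factors in Theorem 1.1(1) and (3) must grow linearly with $m$. Matrices of this kind were used by Rump [19] for the corresponding purpose.

For $m\ge2$, consider the equations in free variables

$$x_i-x_{i+1}=1\quad(i<m),\qquad x_m+x_1=1,$$

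with $c=0$ and $e=|d|$.

**Lemma 7.1** *For these systems $\rho=1$. A $\delta$-rule exists only if $\delta<2/m$. Every admissible pair satisfies $dist_{\bar u,\bar w}(d,Pri\emptyset)\le1/m$.*

*Proof.* Relative errors smaller than one preserve signs. In a kernel vector of the perturbed matrix, all coordinates are then positive multiples of $x_1$, and the last equation forces $x_1=0$. Errors of size one can delete a row of $A$. Hence $\rho=1$.

Adding the equations $Ax=r$ gives $x_1=\frac12\sum_ir_i$, and it follows that all entries of $A^{-1}$ are $\pm\frac12$. A rule must have $x(s)=A^{-1}(b+Us)$, so $\max_s|x_i(s)|\ge\frac12\sum_lu_l$ for every $i$. By (1.1),

$$u_i\ge\delta\Big(\tfrac12\sum_lu_l+1\Big).$$

Summing over $i$ gives $\delta<2/m$.

For an admissible pair we have $\sum_i\bar u_i\ge2\sum_j\bar w_j$. Hence

$$\|A^{-1}\|=\frac{\sum_i\bar u_i}{2\min_j\bar w_j}\ge m .$$

In any operator norm there is a singular matrix at distance $1/\|A^{-1}\|$ from $A$. An arbitrarily small change in $b$ then gives an infeasible instance. $\square$
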